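# A Short Convergence Proof for Discrete Hyper-graph Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the main theorem of Yan *et al.* (CVPR 2015) on hyper-graph matching of order $m$. Under an assumption on ties, discrete gradient assignment reaches a fixed point once suitable multiples of the multiplicity unit tensors are added to the super-symmetric affinity tensor. The original proof uses local swaps inside two nested inductions. We replace it by one inequality: if $m$ matchings are not all equal, then overwriting a suitable one with a copy of another increases their modified score. The weights are explicit and fixed in advance, and the proof covers every order and every initialization.

## 1. Introduction

Hyper-graph matching seeks a node correspondence that maximizes the total affinity between groups of $m$ nodes. A natural discrete solver linearizes this objective at its last $m-1$ solutions and solves the resulting linear assignment problem. Yan *et al.* [1] call this *Hyper Discrete Gradient Assignment* (HDGA), and show under an assumption on ties that its solution path ends in an *$m$-circle*, *i.e.* it repeats every $m$ steps. Their main result, Theorem 2 in [1], is that under this assumption one can obtain a fixed point by rewarding the tensor entries with repeated indices.

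The proof in [1] makes the members of the circle agree one node at a time. An inner induction raises the number of members that agree at a node, each time by a swap and a further change of the tensor. An outer induction spreads the agreement to the other nodes. One must therefore follow the solver through each change of the tensor, and check that settled nodes remain settled.

In this paper we use the fact that each member of a circle is a *global* maximizer against the other members. In particular, it is at least as good as a copy of any of them. One count shows that, for rapidly growing weights, this is impossible unless all members are equal.

The resulting proof has three features: i) it uses a single tensor and no induction; ii) it constructs no new matching, so there is no swap whose side effects need to be controlled; iii) it relies only on the exact solution of each linear assignment step. Our assumption on ties is weaker than that of [1], and a tie-breaking rule can enforce it.

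## 2. Related Work

For second-order matching, Tian *et al.* [3] identified the circular behavior of gradient assignment and gave a convergent variant. The any-order result is from [1]. A journal version [2] reports the same guarantee; our comparison is with the proof printed in [1]. We take from [1] the unit tensors, the circle theorem and its argument, and the idea of using rapidly growing weights to raise the largest multiplicity that is still below $m$. Our contribution is the observation that copying a whole matching turns this idea into a one-step contradiction.

Nguyen *et al.* [4, 5] analyze block coordinate ascent on multilinear forms of orders four and three. They add terms that are constant on matchings, and use Hessian inequalities to bound the score of a tuple by the score of its best member repeated in every argument. This is a precedent for our comparison with copies. Their algorithms include an explicit step that resets the arguments to a common matching, whereas HDGA has no such step. Our argument needs no Hessian condition and is the same for all orders.

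## 3. Algorithms and Convergence Analysis

### 3.1. Preliminaries and Notations

Let the two hyper-graphs have $n$ and $n'\ge n$ nodes, let $m\ge2$, and write $[n]=\{1,\dots,n\}$. A *correspondence* is a pair in $[n]\times[n']$. A *matching* $\mathbf p$ is a set of $n$ correspondences that uses each node of the first graph exactly once and each node of the second at most once. We identify it with its indicator vector, and write $\mathbf p[u]$ for its correspondence at node $u\in[n]$. The set of matchings is $\mathcal M$. For $n=n'$ it is the set of vectorized permutation matrices.

Tensors are real, of order $m$, indexed by correspondences, and super-symmetric, *i.e.* invariant under permutations of the indices. The *score* of a tensor $\mathbf T$ is the symmetric multilinear form
$$S_{\mathbf T}(\mathbf x_1,\dots,\mathbf x_m)=\sum_{i_1,\dots,i_m}T_{i_1,\dots,i_m}(\mathbf x_1)_{i_1}\cdots(\mathbf x_m)_{i_m}.$$
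On matchings it is a sum of $n^m$ entries:
$$S_{\mathbf T}(\mathbf x_1,\dots,\mathbf x_m)=\sum_{r\in[n]^m}T_{\mathbf x_1[r_1],\dots,\mathbf x_m[r_m]}.\tag{1}$$
Given an affinity tensor $\mathbf H$, the matching problem is to maximize $S_{\mathbf H}(\mathbf p,\dots,\mathbf p)$ over $\mathcal M$. Fix $\Delta>0$ such that any two entries of $\mathbf H$ differ by at most $\Delta$.

### 3.2. Convergent Algorithms

HDGA with tensor $\mathbf T$ starts from vectors $\mathbf p_{2-m},\dots,\mathbf p_0$ and computes
$$\mathbf p_k\in\arg\max_{\mathbf p\in\mathcal M}S_{\mathbf T}(\mathbf p_{k-m+1},\dots,\mathbf p_{k-1},\mathbf p),\qquad k=1,2,\dots,\tag{2}$$
*e.g.* by the Hungarian method [6]. The initial vectors are arbitrary. They may be uniform, as in [1], or come from a circle in which an earlier run was trapped. The run *converges to a fixed point* if $\mathbf p_k$ is the same matching for all large $k$.

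**Assumption 1.** *For $k>m$, if $\mathbf p_{k-m}$ also attains the maximum in (2), then $\mathbf p_k=\mathbf p_{k-m}$.*

The assumption in [1] forbids two distinct matchings on the solution path from having equal scores against $m-1$ given members of the path. Applied to $\mathbf p_k$ and $\mathbf p_{k-m}$, with the iterates between them as the given members, it implies Assumption 1.

**Theorem 1** (Yan *et al.* [1]). *Under Assumption 1, $\mathbf p_k=\mathbf p_{k-m}$ for all large $k$.*

**Proof** Let $s_k=S_{\mathbf T}(\mathbf p_{k-m+1},\dots,\mathbf p_k)$. For $k>m$, the matching $\mathbf p_{k-m}$ is a candidate in (2), and by symmetry its value there is $s_{k-1}$. Hence $s_k\ge s_{k-1}$. Since $\mathcal M^m$ is finite, equality holds for all large $k$, and Assumption 1 gives the claim. □

The modification of the tensor uses two notions from [1].

**Definition 1.** *The multiplicity of a tuple is the number of occurrences of its most frequent element.*

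**Definition 2.** *The unit tensor $\mathbf H^{(q)}$ has entry $1$ at the index tuples of multiplicity $q$, and entry $0$ elsewhere.*

**Theorem 2.** *Put $\alpha_1=0$ and choose weights with*
$$\alpha_{q+1}>n^m(\alpha_q+\Delta),\qquad q=1,\dots,m-1,\tag{3}$$
*for example $\alpha_q=\Delta(n^m+1)^{q-1}$ for $q\ge2$. Let*
$$\mathbf T=\mathbf H+\alpha_2\mathbf H^{(2)}+\dots+\alpha_m\mathbf H^{(m)}.$$
*From any initialization, every run of HDGA with $\mathbf T$ that satisfies Assumption 1 converges to a fixed point in $\mathcal M$.*

The proof is in the Appendix. As noted in [1], the modification preserves the optimal matchings. Indeed, $(\mathbf p[r_1],\dots,\mathbf p[r_m])$ has the same multiplicity as $r$, so by (1) the amount added to $S_{\mathbf H}(\mathbf p,\dots,\mathbf p)$ does not depend on $\mathbf p$.

The adaptive algorithm of [1], HADGA, starts with $\mathbf H$ and adds $\mathbf R=\sum_{q=2}^m\alpha_q\mathbf H^{(q)}$ whenever it detects a circle. Theorem 2 also covers this algorithm, even for arbitrarily small increments.

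**Corollary 1.** *Let $\alpha_1=0$ and $\alpha_{q+1}>n^m\alpha_q$ for $1\le q<m$. Suppose that Assumption 1 holds at each step for the current tensor, and that remaining in a non-constant $m$-circle eventually triggers an update. Then HADGA converges to a fixed point.*

**Proof** If there are finitely many updates, Theorem 1 shows that the path ends in an $m$-circle. This circle triggers no further update, so it is constant.

Otherwise, consider the tensor $\mathbf H+j\mathbf R$ after $j$ updates. The scores of the finitely many tuples in $\mathcal M^m$ are affine in $j$. Their ordering, including ties, is therefore the same for all $j\ge J$, for some $J$. Enlarge $J$ so that the weights $J\alpha_q$ satisfy (3). A tail of the path is then a run of HDGA with $\mathbf H+J\mathbf R$ that satisfies Assumption 1, and Theorem 2 applies. □

### 3.3. Implementation Details

**Tie handling** Assumption 1 holds for every tensor if the solver keeps $\mathbf p_{k-m}$ whenever that matching is optimal. This costs one evaluation of the linear objective per step.

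**Weight setting** Theorem 2 concerns ties for the tensor $\mathbf T$ being iterated. With the example weights, one may instead impose the assumption of [1] on the unmodified $\mathbf H$ along the same path. Between two tuples of matchings, the added terms differ by an integer multiple of $\Delta(n^m+1)$, while the scores for $\mathbf H$ differ by at most $\Delta n^m$. Every tie for $\mathbf T$ is thus a tie for $\mathbf H$.

Condition (3) is chosen for simplicity. We do not recover the particular estimates of the weights discussed in [1], which are not part of the statement of its theorem.

## 4. Discussion

**Role of the assumption** Some condition on ties is necessary. Take $m=3$, $n=n'=2$ and $\mathbf H=0$, and let $\mathbf a,\mathbf b$ be the two matchings. Exchanging the nodes of the second graph preserves multiplicities, so $S_{\mathbf T}(\mathbf a,\mathbf b,\mathbf a)=S_{\mathbf T}(\mathbf a,\mathbf b,\mathbf b)$ for all weights. The path $\mathbf a,\mathbf b,\mathbf a,\mathbf b,\dots$ therefore satisfies (2).

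**Role of the initialization** For the uniform start alone, convergence can be forced in an uninformative way. Let $n=n'$, let all initial entries be $n^{-2}$, and add only $\alpha_m\mathbf H^{(m)}$, with $\alpha_m>n^{3m-4}\Delta$. Against $j\le m-2$ uniform vectors and $m-1-j$ copies of $\mathbf p_1$, this term contributes $\alpha_mn^{-2j}\langle\mathbf p_1,\mathbf p\rangle$ to (2). The contribution of $\mathbf H$ varies by at most $n^m\Delta$, so the path freezes at $\mathbf p_1$.

That device need not release a run that is already trapped. For $m\ge3$, the tensor $\mathbf H^{(m)}$ contributes nothing to (2) along a circle of pairwise disjoint matchings. Escaping from circles is the purpose of the result in [1], which is why Theorem 2 allows every initialization.

## 5. Conclusion and Future Work

Under the assumption on ties, convergence of the modified discrete gradient assignment follows from monotonicity of the score and a single comparison with a copied matching. As in [1], the fixed point need not be globally optimal. It would be useful to determine the smallest sufficient weights and good bounds on the number of iterations.

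## Appendix: Proof of Theorem 2

The idea is to take the most popular correspondence on which the matchings disagree, and to copy a matching that contains it over one that does not. Copying leaves every unanimous correspondence in place. Hence only small weights can be lost, while a large one is gained.

**Lemma 1.** *Let $\mathbf T$ be as in Theorem 2. If $\mathbf x_1,\dots,\mathbf x_m\in\mathcal M$ are not all equal, then replacing a suitable one of them by a copy of another strictly increases $S_{\mathbf T}(\mathbf x_1,\dots,\mathbf x_m)$.*

**Proof** Call a correspondence *unanimous* if it belongs to all $m$ matchings. Among the other correspondences, choose one, $e$, that belongs to the largest number $q$ of the matchings. They are not all equal, so $1\le q<m$. By symmetry, assume $e\in\mathbf x_1$ and $e\notin\mathbf x_m$. Replace $\mathbf x_m$ by $\mathbf x_1$.

For $r\in[n]^m$, let $\mu(r)$ and $\mu'(r)$ be the multiplicities of the tuple $(\mathbf x_1[r_1],\dots,\mathbf x_m[r_m])$ before and after the replacement. The term of (1) indexed by $r$ is an entry of $\mathbf H$ plus a weight, and this weight changes from $\alpha_{\mu(r)}$ to $\alpha_{\mu'(r)}$. By (3), $0=\alpha_1<\dots<\alpha_m$.

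i) *No weight drops by more than $\alpha_q$.* This is clear if $\mu(r)\le q$. If $\mu(r)>q$, a most frequent element of the tuple belongs to more than $q$ matchings, so it is unanimous. Then $\mathbf x_1$ and $\mathbf x_m$ agree at its node, all of its occurrences survive the replacement, and $\mu'(r)\ge\mu(r)$.

ii) *One weight rises from $\alpha_q$ to $\alpha_{q+1}$.* Write $e=\mathbf x_1[u]$ and take $r=(u,\dots,u)$. The tuple $(\mathbf x_1[u],\dots,\mathbf x_m[u])$ is not constant, so none of its elements is unanimous and each occurs at most $q$ times. The element $e$ occurs $q$ times before the replacement and $q+1$ times after it. Thus $\mu(r)=q$ and $\mu'(r)=q+1$.

Each of the $n^m$ entries of $\mathbf H$ in the sum changes by at most $\Delta$. The score therefore increases by at least
$$(\alpha_{q+1}-\alpha_q)-(n^m-1)\alpha_q-n^m\Delta=\alpha_{q+1}-n^m(\alpha_q+\Delta)>0.\qquad\square$$

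**Proof of Theorem 2** By Theorem 1, the path eventually repeats a list $\mathbf x_1,\dots,\mathbf x_m$. The $m-1$ predecessors of each member are exactly the other members of the list. By (2) and symmetry, no replacement of a single member can increase the score. Lemma 1 gives $\mathbf x_1=\dots=\mathbf x_m$. □
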